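# Stochastic K-adaptability with one uncertain parameter: O(K) solutions as good as the best K

Claude

*Autonomous unpublished manuscript*

**Abstract**

In stochastic K-adaptability, K solutions are prepared in advance, and each scenario uses the cheapest one that is feasible for it. We ask how hard this problem is when finitely many scenarios are generated by a single real parameter. Suppose that the data are affine in the parameter, and that an oracle minimizes linear functions over the solutions common to given scenarios. If the parameter moves only the objective or only the constraints, dynamic programming finds the optimum. If it moves both, matching the optimum is NP-hard even with $(1+\varepsilon)K$ solutions, for some $\varepsilon>0$. Our main result is a deterministic oracle-polynomial algorithm that matches the optimum with $O(K)$ solutions. It loses nothing in cost, and the constant is absolute. The result extends to objectives of fixed polynomial degree, provided that each solution is feasible on a bounded number of parameter intervals. With two parameters, no constant factor is possible unless P = NP. The algorithm also gives a constant-factor approximation for covering points by the regions below line segments, where the best previous ratio known to us is unbounded.

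## I. INTRODUCTION

A planner who cannot reoptimize once the data are revealed may prepare a few solutions and select one at the last moment. Bertsimas and Caramanis [5] introduced this idea in robust optimization. Buchheim and Pruente [6] studied its stochastic version with an uncertain objective. Malaguti, Monaci and Pruente [15] let the constraints be uncertain as well. They proved that even feasibility is then NP-complete, and gave exact algorithms with exponential worst-case running time.

The hardness proofs in [15] use scenarios that have little to do with each other. Often, however, one quantity drives all the data: the temperature determines both prices and demands, or the time of day determines both travel costs and the available roads. We therefore ask:

*If one parameter generates all scenarios, how many solutions must an efficient algorithm prepare to do as well as the best K?*

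We use the model of [15]. Let $X\subseteq\mathbb R^n$ be compact; it may include integrality conditions. Scenario $j\in[\ell]=\{1,\dots,\ell\}$ has a nonempty closed feasible set $X^j\subseteq X$ and an objective vector $\xi^j$, which includes its probability $p_j>0$. Put $c_j(x)={\xi^j}^Tx$ for $x\in X^j$, and $c_j(x)=+\infty$ otherwise. For a set of solutions $N$, let

$$c_j(N)=\min_{x\in N}c_j(x),\qquad c(N)=\sum_{j=1}^{\ell}c_j(N).$$

The *Discrete Constrained Min-E-Min problem* (DCmEm) is

$$v(K)=\min\{c(N): |N|\le K\}.$$

We say that $N$ *matches* $v(K)$ if $c(N)\le v(K)$. All guarantees below concern instances with $v(K)<\infty$.

Now let the scenarios come from parameter values $t_1<\dots<t_\ell$, with $\xi^j=p_j\,\xi(t_j)$. An *interval* is a set of consecutive scenarios. The instance is *affine* if

$$X^j=\{x\in X: A(t_j)x\le b(t_j)\}$$

and $A$, $b$ and $\xi$ are affine in $t$. More generally, it has *type* $(d,q)$ if $\xi$ is a polynomial of degree at most $d$ and, for every $x$, the set $\{j:x\in X^j\}$ is a union of at most $q$ intervals. Affine instances have type $(1,1)$, however many constraints they have. A bounded number of further constraints of bounded degree in $t$ keeps $q$ bounded.

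We assume an *oracle* that, given $w\in\mathbb R^n$ and $J\subseteq[\ell]$, minimizes $w^Tx$ over $\bigcap_{j\in J}X^j$ or reports that this set is empty. This is subproblem (9) of [15] with a free objective. If $X$ is a polytope and the constraints are linear in $x$, it is a linear program. An algorithm is *oracle-polynomial* if it uses polynomially many arithmetic operations and oracle calls.

The number of solutions needed in robust K-adaptability is studied in [14], and tractable robust cases are given in [13]. For an expected cost, the closest results concern non-metric K-median, which is (DCmEm) with an explicit list of solutions. Chrobak, Kenyon, Noga and Young [8] match the optimum with $O(K\log\ell)$ solutions, and Young [18] reduces this to $K(1+2\ln(\ell/K))$. In the affine case, the cost of a solution traces a line segment as $t$ varies. The lower envelope of $K$ segments has $O(K\alpha(K))$ pieces [12], where $\alpha$ is the inverse Ackermann function. A dynamic program over intervals therefore matches $v(K)$ with $O(K\alpha(K))$ solutions.

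The corresponding covering problem asks for the fewest segments from a given family such that each given point lies below one of them. Chan and Grant [7] showed that it is APX-hard. The best ratio we know of is $O(\log\alpha(\mathrm{OPT}))$, which follows from the ε-nets of Aronov, Ezra and Sharir [3], refining those of Clarkson and Varadarajan [9]. All of these factors are unbounded.

*a. Contributions.* Our main result is that, for fixed $d$ and $q$, an oracle-polynomial algorithm matches $v(K)$ with $O(K)$ solutions on instances of type $(d,q)$ (Theorem 5). It follows from a theorem on K-median instances in which any two solutions exchange ranks a bounded number of times (Theorem 4). That theorem also gives a constant ratio for the covering problem above (Corollary 1).

Three simpler results delimit the main one. Affine instances can be solved exactly if only the objective or only the constraints vary (Theorem 1). If both vary, the constant cannot approach 1 unless P = NP (Theorem 2). With a second parameter, a logarithmic factor is necessary unless P = NP (Theorem 3). The constant in Theorem 5 is large, but $4+\varepsilon$ is attainable for affine instances in quasi-polynomial time (Theorem 6).

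*b. Outline.* Section II contains the complexity results. Section III replaces the oracle by an explicit table of costs. Section IV gives the algorithm for tables, and Section V derives the approximation results. Section VI lists open questions.

## II. COMPLEXITY RESULTS

### A. One source of uncertainty

Standard dynamic programs settle the two one-sided cases.

**Theorem 1.** Affine instances can be solved exactly in oracle-polynomial time if $X^j$ does not depend on $j$, or if $\xi(t)$ does not depend on $t$.

*Proof.* In the first case, the costs of the solutions are lines, up to the factors $p_j$. If ties are broken by a fixed order, each solution serves an interval. The oracle gives the optimal cost of each interval, and dynamic programming finds the best partition into at most $K$ intervals.

In the second case, let $w(I)$ be the minimum of $\xi^Tx$ over $\bigcap_{j\in I}X^j$. We must choose at most $K$ intervals, and scenario $j$ pays $p_j$ times the least $w(I)$ among the chosen intervals containing it. If two chosen intervals overlap without being nested, remove the overlap from the dearer one. Since $w$ is monotone, no payment increases. Hence some optimal family is laminar.

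Let $f(I,k,u)$ be the optimum on $I$ with at most $k$ laminar subintervals, when a price $u$ is already available throughout $I$. It is the minimum of

- $u\sum_{j\in I}p_j$;
- $f(I,k-1,\min\{u,w(I)\})$, if $k\ge1$;
- $f(I_1,k_1,u)+f(I_2,k-k_1,u)$, over $0\le k_1\le k$ and all splits of $I$ into two nonempty intervals.

Only $O(\ell^2)$ prices occur, and $v(K)=f([\ell],K,\infty)$. □

### B. Both sources of uncertainty

The next reduction uses the set system of Chan and Grant [7]. We embed it so that every segment passes exactly through the points it covers, which lets linear costs detect a cover.

**Theorem 2.** There is an $\varepsilon>0$ such that matching $v(K)$ with at most $(1+\varepsilon)K$ solutions is NP-hard for affine instances, even if $X$ is a simplex.

*Proof.* Minimum vertex cover is APX-hard on cubic graphs [1]. Take a cubic graph with vertices $1,\dots,\nu$, edges numbered from 1, and vertex cover number $\tau\ge\nu/2$. Create one element for each edge. For a vertex $u$ with incident edges $e_1,e_2,e_3$, create elements $u^1,\dots,u^4$ and the five sets

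$$\{u^1,e_1\},\quad\{u^1,u^2\},\quad\{u^2,u^3,e_2\},\quad\{u^3,u^4\},\quad\{u^4,e_3\}.$$

Covering $u^1,\dots,u^4$ takes at least two sets, and the only suitable pair is the second set with the fourth. The other three sets cover these four elements and all three edges. Thus the minimum cover has size $2\nu+\tau$, and a cover of size $2\nu+r$ yields a vertex cover of size at most $r$.

Give edge $e$ the abscissa $3\nu+2+e$. Let $W$ be the largest such abscissa and put $\eta=1/(2W)$. Give $u^1,\dots,u^4$ the abscissas $3u$, $3u+1$, $3u+1+\eta$ and $3u+2$. Place every element on the parabola $y=t^2$, except that $u^3$ lies on the chord from $u^2$ to $e_2$. Then $u^3$ is at most $\eta W=1/2$ above the parabola. Represent each set by the segment joining its extreme points.

Each segment passes through its own elements. We claim that it passes strictly above all other elements in its range. The segment $u^3u^4$ has no other element in its range. Every other segment is a chord with integer endpoints $a<a'$, and at $t$ it lies $(t-a)(a'-t)$ above the parabola. This proves the claim for elements on the parabola. If $u^3$ is in the range of a chord whose set does not contain it, then $a\le3u$ and $a'\ge3u+2$. At the abscissa of $u^3$, this chord is at least $1-\eta>1/2$ above the parabola. The claim follows.

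Let $X$ be the standard simplex with one variable $x_\sigma$ per segment $\sigma$. If $\sigma$ has range $[l_\sigma,r_\sigma]$, impose

$$(t-l_\sigma)x_\sigma\ge0,\qquad(r_\sigma-t)x_\sigma\ge0.$$

Let $\xi_\sigma(t)$ be the affine function whose graph contains $\sigma$. The scenarios are the abscissas of the elements, with equal probabilities.

By the claim, $x$ is optimal for a scenario exactly when every set in its support contains the corresponding element. For $K=2\nu+\tau$, the value $v(K)$ is therefore the sum of the scenario optima. Given any set of solutions that matches it, we obtain a cover by picking one set from each support. Trying all $K$, an algorithm as in the statement would find a vertex cover of size at most

$$(1+\varepsilon)(2\nu+\tau)-2\nu\le(1+5\varepsilon)\tau.\qquad\square$$

### C. Two parameters

The Set Cover reduction of [15, Theorem 1] can be carried out with only two parameters.

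**Theorem 3.** For every $\varepsilon>0$, matching $v(K)$ with at most $(1-\varepsilon)K\ln\ell$ solutions is NP-hard if the constraints are affine in two parameters. The same holds for one parameter and arbitrarily many constraints that are quadratic in it.

*Proof.* Take a Set Cover instance on $[\ell]$. Use the simplex with one variable per set, the zero objective, and scenarios $t=1,\dots,\ell$. For each set $\sigma$ and each $j\notin\sigma$, impose $((t-j)^2-1)x_\sigma\ge0$. This forces $x_\sigma=0$ in scenario $j$ and is vacuous in the others. As above, covers and feasible sets of solutions can be converted into each other without increasing their size. The constraints are affine in $(t,t^2)$. Finally, approximating Set Cover within $(1-\varepsilon)\ln\ell$ is NP-hard [11]. □

## III. AN EXPLICIT MODEL

### A. Candidate solutions

The set partitioning models of [15] have exponentially many columns. With one extra solution, polynomially many candidates suffice. The last step of the proof is a device from [8].

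**Lemma 1.** Fix $d$ and $q$. For an instance of type $(d,q)$, one can compute in oracle-polynomial time a set $\mathcal S$ of $\ell^{O(d+q)}$ solutions that contains a set of at most $K+1$ solutions matching $v(K)$.

*Proof.* Call the oracle for every nonempty union $J$ of at most $q$ intervals and every vector

$$w=\sum_{i=1}^{d+1}a_i\,\xi^{j_i},\qquad j_i\in[\ell],\quad a_i\in[-\ell,\ell]\cap\tfrac1\ell\mathbb Z.\tag{1}$$

Let $\mathcal S$ consist of the answers. It contains an optimal solution for each single scenario. Define the *regret* $r_j(x)=c_j(x)-\min_{x'}c_j(x')\ge0$.

Fix an optimal set of at most $K$ solutions, with total regret $R$. Assign each scenario to a best member. Let $x$ be a member, let $S\neq\emptyset$ be its assigned scenarios, and let $J\supseteq S$ be the scenarios for which it is feasible.

The vectors $\xi^j$, $j\in S$, span a space of dimension at most $d+1$. Choose among them a basis of maximum volume. By Cramer's rule, each of these vectors has coordinates in $[-1,1]$ in this basis, so their sum has coordinates in $[-\ell,\ell]$. Round the coordinates of the sum up to multiples of $1/\ell$. The resulting vector $w$ has the form (1), and

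$$w=\sum_{j\in S}\omega_j\xi^j\qquad\text{with }1\le\omega_j\le1+1/\ell.$$

Let $y$ be the oracle's answer for $(w,J)$. Since $w^Ty\le w^Tx$,

$$\sum_{j\in S}r_j(y)\le\sum_{j\in S}\omega_jr_j(y)\le\sum_{j\in S}\omega_jr_j(x)\le(1+1/\ell)\sum_{j\in S}r_j(x).$$

Replacing each $x$ by its $y$ gives total regret at most $(1+1/\ell)R$. Now add an optimal solution for the scenario with the largest remaining regret. The total drops to at most $(1-1/\ell)(1+1/\ell)R\le R$. □

### B. Tables with few crossings

A *table* consists of a finite set $\mathcal S$, costs $c_j(x)\in\mathbb R\cup\{+\infty\}$, and a strict total order $\prec_j$ on $\mathcal S$ for each $j\in[\ell]$. We require that $x\prec_jy$ implies $c_j(x)\le c_j(y)$. Two solutions *swap* between $j$ and $j+1$ if $\prec_j$ and $\prec_{j+1}$ rank them differently. The table is *$s$-crossing* if every pair swaps at most $s$ times. The name comes from voting theory, where the case $s=2$ is solved exactly by dynamic programming [10].

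**Lemma 2.** In an instance of type $(d,q)$, rank a finite set of solutions by cost in each scenario, breaking ties by a fixed order. The resulting table is $(d+4q)$-crossing.

*Proof.* Let $x$ precede $y$ in the fixed order. The feasibility of $x$ or $y$ changes at no more than $4q$ places. At any other swap, both are feasible on both sides, so the truth of $P(t)\le0$ changes, where $P(t)=\xi(t)^T(x-y)$. For sufficiently small $\eta>0$, each such change is a strict sign change of $P-\eta$. There are at most $d$ of these. □

For a nonempty $N\subseteq\mathcal S$, the *winner* in scenario $j$ is the $\prec_j$-first member of $N$. A *run* is a maximal interval with a constant winner. From now on fix $s\ge3$, and put

$$L(r)=(1+\log^*r)^s,$$

where $\log^*$ is the iterated binary logarithm and $\log^*1=0$.

**Lemma 3.** There is an integer $\kappa=\kappa(s)\ge1$ with the following properties for every $s$-crossing table and every nonempty $N\subseteq\mathcal S$.

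(a) If $|N|\le r$, then $N$ has at most $\kappa rL(r)$ runs.

(b) Suppose that an interval with at most $r$ distinct winners is cut into at most $h$ subintervals. Then there are at most $\kappa(r+hL(h))$ pairs $(x,I)$ such that $x$ wins somewhere in the subinterval $I$.

*Proof.* A Davenport–Schinzel sequence of order $s$ has no equal neighbours and no alternating subsequence of length $s+2$. We use two bounds on such sequences with $r$ symbols, from [16, Lemma 2.3 with $k=3$, and the remark following it]. Their length is $O_s(r(1+\log^*r))$. If they can be cut into $h$ parts, each consisting of distinct symbols, their length is $O_s(r+h(\log^*h)^{s-2})$.

The sequence of winners has no alternation of length $s+2$, since that would require $s+1$ swaps. Contracting its runs gives (a). For (b), keep one occurrence of each winner in each subinterval. Then delete at most $h-1$ symbols to remove equal neighbours, and apply the second bound. □

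## IV. THE ALGORITHM

**Theorem 4.** Fix $s$. Given an $s$-crossing table and an integer $K\ge1$, let $N^*$ be a cheapest set of at most $K$ solutions, and suppose $c(N^*)<\infty$. A deterministic algorithm finds a set $N$ with

$$|N|=O_s(K)\qquad\text{and}\qquad c(N)\le c(N^*),$$

using $O_s((\ell+|\mathcal S|)^4)$ arithmetic operations.

The algorithm cuts the scenarios into slightly more than $K$ intervals, called slabs, and groups these into slightly fewer than $K$ blocks. There are few enough blocks that treating them separately multiplies the number of solutions by a constant. Each block has few enough slabs that exhaustive search on a short list solves it up to an additive error. The slabs are chosen so that $O(K)$ greedy additions are certain to recover that error.

We may assume $K\le\ell$. Set

$$\beta=2s+2\kappa,\qquad K'=3\kappa\beta K,\qquad F=2\kappa K'L(2K'),\qquad b=\lceil FL(K)/K\rceil.$$

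Note that $b=O_s(L(K)^2)$.

### A. Slabs and the completion problem

The *completion problem* of [15] asks for the best solutions to add to some fixed ones. We use its smallest case, with one fixed and one free solution. For an interval $I$, define

$$\gamma(I)=\min_{x}\ \max_{y\in\mathcal S}\ \sum_{j\in I}\big(c_j(x)-c_j(y)\big)^+ .$$

The minimum is over all $x\in\mathcal S$ with finite cost throughout $I$, and $\gamma(I)=\infty$ if there is none. Let

$$\delta=\min\Big\{\max_{I\in\mathcal P}\gamma(I):\ \mathcal P\text{ partitions }[\ell]\text{ into at most }F\text{ intervals}\Big\}.\tag{2}$$

By Lemma 3(a), the runs of $N^*$ form an admissible partition, so $\delta<\infty$. Fix a partition attaining (2), and call its intervals *slabs*. For each slab $I$, fix a solution $x_I$ attaining $\gamma(I)$, called its *patch*.

The number $\delta$ is both an upper bound on the loss from using a patch and a lower bound on the gain from a completion.

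**Lemma 4.**

(a) For every slab $I$, subset $S\subseteq I$ and $y\in\mathcal S$, we have $\sum_{j\in S}c_j(x_I)\le\sum_{j\in S}c_j(y)+\delta$.

(b) If $|N|\le2K'$ and $c(N)<\infty$, then some $y\in\mathcal S$ satisfies $c(N\cup\{y\})\le c(N)-\delta$.

*Proof.* Part (a) follows from $\gamma(I)\le\delta$.

For (b), Lemma 3(a) shows that $N$ has at most $F$ runs. By (2), one of them, say $I$, has $\gamma(I)\ge\delta$. Its winner $x$ has finite cost throughout $I$. Hence some $y$ satisfies $\sum_{j\in I}(c_j(x)-c_j(y))^+\ge\delta$. Adding $y$ saves this amount on $I$ and increases no other cost. □

### B. Blocks and short lists

Group the slabs from left to right into *blocks* of $b$ slabs, the last block possibly being smaller. The number $h$ of blocks is at most $\lceil K/L(K)\rceil$. Either $h=1$, or both $h\le2K/L(K)$ and $h\le K$ hold. In each case $hL(h)\le2K$. Let $k_B$ be the number of members of $N^*$ that win somewhere in block $B$. Lemma 3(b) gives

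$$\sum_Bk_B\le3\kappa K.\tag{3}$$

The next lemma is a weak but easily computed form of the box covering theorem of Bárány and Lehel [4]. The proof through tournaments follows [2, 17].

**Lemma 5.** Given $m\ge1$ strict total orders $\prec_1,\dots,\prec_m$ on $\mathcal S$, there is a set $D$ of at most $2^{2^m}(1+\log_2|\mathcal S|)$ elements with the following property. For every $x\in\mathcal S$ there are $y,z\in D$ such that, for each $i$, either $y\preceq_ix$ or $z\preceq_ix$. The set can be computed with $O(m2^{2^m}|\mathcal S|^2)$ operations.

*Proof.* For $x\ne y$, let $A(y,x)=\{i:y\prec_ix\}$, so that $A(x,y)$ is its complement in $[m]$. A *selector* is a family containing exactly one set from each complementary pair of subsets of $[m]$. A selector $\Theta$ defines a tournament on $\mathcal S$ in which $y$ beats $x$ if $A(y,x)\in\Theta$.

Every tournament has a vertex that beats at least half of the others. Choose one, delete it and the vertices it beats, and repeat. This gives a set $D_\Theta$ of at most $1+\log_2|\mathcal S|$ vertices such that every vertex outside it is beaten by one inside it. Let $D$ be the union of the sets $D_\Theta$.

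If $x\in D$, take $y=z=x$. Otherwise the family $\{A(y,x):y\in D\}$ meets every selector. It must then contain a complementary pair, since any family without one is disjoint from some selector. This pair gives $y$ and $z$. □

For each block $B$, apply Lemma 5 to the orders at the first scenarios of its slabs. The *short list* $\mathcal C_B$ consists of the resulting set $D$ and the patches of these slabs.

**Lemma 6.** For each block $B$ there is a set $N_B\subseteq\mathcal C_B$ such that

$$|N_B|\le\beta\min\{k_B,\ bL(b)\}\qquad\text{and}\qquad\sum_{j\in B}c_j(N_B)\le\sum_{j\in B}c_j(N^*)+\beta k_B\delta.$$

*Proof.* Winners refer to $N^*$. Consider the pairs $(x,I)$ in which $I$ is a slab of $B$ and $x$ wins somewhere in $I$. We will mark at most $\beta k_B$ of these pairs and choose $N_B$ so that:

- if $(x,I)$ is marked, then $x_I\in N_B$;
- if $(x,I)$ is unmarked, then $c_j(N_B)\le c_j(x)$ for all $j\in I$.

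The cost bound then follows by applying Lemma 4(a), for each marked pair, to the scenarios of $I$ won by $x$.

Suppose first that $k_B\ge bL(b)$. Mark all pairs, and let $N_B$ consist of all patches of $B$. By Lemma 3(b), there are at most $\kappa(k_B+bL(b))\le2\kappa k_B$ pairs. Also $|N_B|\le b$, so the size bound holds.

Suppose now that $k_B<bL(b)$. For each winner $x$ in $B$, put the two solutions $y,z$ of Lemma 5 into $N_B$. Mark $(x,I)$, and add $x_I$, if $x$ swaps with $y$ or $z$ between two scenarios of $I$. This marks at most $2s$ pairs and adds at most $2s+2\le\beta$ solutions per winner.

If $(x,I)$ is unmarked, one of $y,z$ ranks at least as high as $x$ in the first scenario of $I$. It does not swap with $x$ inside $I$, so it costs no more than $x$ throughout $I$. □

### C. Selection and completion

*Proof of Theorem 4.* The algorithm has four steps.

1. Compute $\delta$, the slabs and their patches.
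2. Form the blocks and their short lists.
3. Choose sets $N_B\subseteq\mathcal C_B$ minimizing $\sum_B\sum_{j\in B}c_j(N_B)$, subject to $|N_B|\le\beta bL(b)$ for all $B$ and $\sum_B|N_B|\le K'$. Let $N=\bigcup_BN_B$.
4. Repeat $K'$ times: add to $N$ a solution that decreases $c(N)$ the most.

By (3), $\beta\sum_Bk_B\le K'$. The sets of Lemma 6 are therefore admissible in Step 3, and after that step

$$|N|\le K',\qquad c(N)\le c(N^*)+K'\delta.$$

Throughout Step 4 we have $|N|\le2K'$. By Lemma 4(b), each iteration saves at least $\delta$. The output thus has cost at most $c(N^*)$ and size at most $2K'=6\kappa\beta K$.

For the running time, let $M=\ell+|\mathcal S|$. Running sums give all values $\gamma(I)$ with $O(\ell^2|\mathcal S|^2)$ operations. Dynamic programming then solves (2) with $O(\ell^3)$ operations.

Since $b=O_s((1+\log^*M)^{2s})$, both $2^b$ and $bL(b)$ are $O_s(\log\log M)$ as $M\to\infty$. Step 2 therefore takes $M^{3+o(1)}$ operations, and $\log|\mathcal C_B|=O_s(\log\log M)$. The number of admissible sets for one block is at most

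$$(|\mathcal C_B|+1)^{\beta bL(b)}=\exp\big(O_s((\log\log M)^2)\big)=M^{o(1)}.$$

Enumerate them, and keep the cheapest set of each size for each block. A dynamic program over the blocks and the remaining budget completes Step 3 with $M^{2+o(1)}$ operations. Step 4 takes $O_s(M^3)$ operations. □

## V. APPROXIMATION

We can now answer the question of the introduction.

**Theorem 5.** For all fixed $d$ and $q$ there are a constant $C_{d,q}$ and a deterministic oracle-polynomial algorithm with the following guarantee. Given an instance of (DCmEm) of type $(d,q)$ with $v(K)<\infty$, it returns at most $C_{d,q}K$ solutions of total cost at most $v(K)$.

*Proof.* Compute the set $\mathcal S$ of Lemma 1. By Lemma 2, its table is $(d+4q)$-crossing. Apply Theorem 4 with $K+1\le2K$ in place of $K$. □

In particular, for affine instances whose underlying problem is a rational linear program, the algorithm runs in polynomial time. Its constant does not depend on $K$ or on the numbers of scenarios, variables and constraints.

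Theorem 4 does not require linear costs, so it also applies to covering.

**Corollary 1.** Fix $r$. Consider a finite set of points in the plane and finitely many continuous functions on compact intervals. Assume that any two functions agree at no more than $r$ points, or coincide wherever both are defined. Assume also that domains and heights can be compared efficiently at the abscissas of the points. Then covering the points by the fewest regions on or below these graphs has a polynomial-time $O_r(1)$-approximation. This includes the regions below line segments.

*Proof.* Sort the points by abscissa and regard them as scenarios. In each scenario, rank the functions defined there by decreasing height, followed by the undefined ones. Break ties by a fixed order. A function has cost 0 if it covers the point, and cost 1 otherwise.

For a pair of functions, each of the four endpoints causes at most one swap, and each isolated point of agreement causes at most two. The table is thus $(2r+4)$-crossing. Apply Theorem 4 for every $K$ up to the number of points, and return the smallest output of cost 0. □

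With more time, the affine case admits a small explicit constant. The counting step below is the usual halving argument for Davenport–Schinzel sequences [12, 16].

**Theorem 6.** For $0<\varepsilon\le1$ and an affine instance with $v(K)<\infty$, one can match $v(K)$ with at most $(4+\varepsilon)K$ solutions. After the computation in Lemma 1, this takes $\ell^{O(\varepsilon^{-1}\log\ell)}$ operations.

*Proof.* Let $N^*\subseteq\mathcal S$ be the set of at most $K+1$ solutions from Lemma 1. Its winner sequence contains no alternation $xyxyx$. Otherwise both solutions would be feasible from the first $y$ to the second, and their affine costs would swap twice there.

Cut a sequence without such an alternation, on $r$ symbols, into $h$ parts. Let $T$ be the sum, over the parts, of the number of distinct symbols. We claim that

$$T\le4r+h\lceil\log_2h\rceil.\tag{4}$$

This is clear for $h=1$. Otherwise, split the parts into a left and a right half, and let $r_0$ symbols occur in both. Within either half, these symbols contain no alternation $xyxy$. A sequence on $r_0$ symbols without this alternation or equal neighbours has length at most $2r_0$. These symbols therefore contribute at most $4r_0+h$ to $T$. Induction on the other symbols of each half proves (4).

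Put $\Lambda=\lceil\log_2\ell\rceil+1$ and $g=\lceil20\Lambda/\varepsilon\rceil$. Cut the scenarios greedily into maximal intervals with at most $g$ winners each. If $K<g$, there is one interval and $T\le K+1$. Otherwise, since all intervals but the last have exactly $g$ winners, $h\le T/g+1$. Then (4) gives

$$T\le4K+4+\Lambda+\frac{\varepsilon T}{20}\le\Big(4+\frac\varepsilon4\Big)K+\frac{\varepsilon T}{20}.$$

In both cases $T\le(4+\varepsilon)K$.

For every interval and every $k\le g$, find the best $k$ candidates by enumeration. Dynamic programming then finds the cheapest way to partition the scenarios into intervals and serve them with at most $(4+\varepsilon)K$ candidates in total. The partition above shows that this costs at most $c(N^*)\le v(K)$. □

## VI. CONCLUSIONS

With one parameter acting affinely on the objective and the constraints, and an oracle for the underlying problem, a constant multiple of K solutions can be found efficiently that performs as well as the best K. Unless P = NP, this multiple cannot approach 1, and no constant multiple works for two parameters.

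The constant in Theorem 5 is large, and we make no claim about practical performance. The best constant for affine instances remains open; Theorem 6 suggests asking whether $4+\varepsilon$ is attainable in polynomial time. It is also open how the best constant for $s$-crossing tables grows with $s$.

## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

[2] N. Alon, G. Brightwell, H. A. Kierstead, A. V. Kostochka, and P. Winkler. Dominating sets in k-majority tournaments. *Journal of Combinatorial Theory, Series B*, 96:374–387, 2006.

[3] B. Aronov, E. Ezra, and M. Sharir. Small-size ε-nets for axis-parallel rectangles and boxes. *SIAM Journal on Computing*, 39:3248–3282, 2010.

[4] I. Bárány and J. Lehel. Covering with Euclidean boxes. *European Journal of Combinatorics*, 8:113–119, 1987.

[5] D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control*, 55:2751–2766, 2010.

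[6] C. Buchheim and J. Pruente. K-adaptability in stochastic combinatorial optimization under objective uncertainty. *European Journal of Operational Research*, 277:953–963, 2019.

[7] T. M. Chan and E. Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Computational Geometry*, 47:112–124, 2014.

[8] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50:455–478, 2008.

[9] K. L. Clarkson and K. Varadarajan. Improved approximation algorithms for geometric set cover. *Discrete & Computational Geometry*, 37:43–58, 2007.

[10] A. Constantinescu and R. Wattenhofer. Voting in two-crossing elections. In *Proceedings of IJCAI*, 2022.

[11] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, pages 624–633, 2014.

[12] S. Hart and M. Sharir. Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. *Combinatorica*, 6:151–177, 1986.

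[13] S. Kedad-Sidhoum, A. Medvedev, and F. Meunier. Finite adaptability in two-stage robust optimization: asymptotic optimality and tractability. arXiv:2305.05399, 2023.

[14] J. Kurtz. Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630, 2024.

[15] E. Malaguti, M. Monaci, and J. Pruente. K-adaptability in stochastic optimization. *Mathematical Programming*, 196:567–595, 2022.

[16] G. Nivasch. Improved bounds and new techniques for Davenport–Schinzel sequences and their generalizations. *Journal of the ACM*, 57(3), 2010. Numbering as in arXiv:0807.0484.

[17] D. Pálvölgyi and A. Gyárfás. Domination in transitive colorings of tournaments. *Journal of Combinatorial Theory, Series B*, 107:1–11, 2014.

[18] N. E. Young. An improved approximation algorithm for k-Median. arXiv:2511.12230, 2025.
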